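# A ONE-POLYNOMIAL PROOF OF UNIQUENESS FOR SPARSE NONNEGATIVE SOLUTIONS OF VANDERMONDE AND REAL FOURIER SYSTEMS

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

This note gives a short proof of a theorem of Fuchs on sparse nonnegative representations.

Let $A$ be a real Vandermonde or real Fourier matrix with $n$ rows and distinct columns, normalized or not. Let $x_o\ge 0$ have at most $\lfloor (n-1)/2\rfloor$ nonzero entries. The theorem says that $x_o$ is the only nonnegative solution of $Ax=Ax_o$.

The usual proof tests the equations with a squared polynomial that vanishes on the support of $x_o$, and then shows that the columns on this support are independent. We place the roots only where a competing solution falls below $x_o$. The first equation of the system then replaces the independence argument. No duality, rank computation, interpolation or count of sign changes is needed.

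# 1. INTRODUCTION

Let $A$ be an $(n,m)$-matrix and let $b=Ax_o$, where $x_o\ge0$ has few nonzero entries. Their number is written $\|x_o\|_0$. Two standard ways of looking for $x_o$ are

$$\min_x \|x\|_0\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{$P_0+$}$$

$$\min_x \mathbf 1^Tx\quad\text{subject to}\quad Ax=b,\ x\ge0. \tag{LP+}$$

Fuchs [1] studied these problems for *Vandermonde* matrices, with columns

$$v(\alpha)=[\,1\ \ \alpha\ \ \alpha^2\ \dots\ \alpha^{n-1}\,]^T,\qquad \alpha\in\mathbb R,$$

and for *real Fourier* matrices, with columns

$$s(\omega)=[\,1\ \ \cos\omega\ \ \cos2\omega\ \dots\ \cos(n-1)\omega\,]^T,\qquad \omega\in\mathbb R.$$

His Lemmas 2, 2' and 3 combine into the following statement.

**Theorem (Fuchs):** Let $A$ be an $(n,m)$ Vandermonde or real Fourier matrix with distinct columns. Let $b=Ax_o$ with $x_o\ge0$ and

$$\|x_o\|_0\le\Big\lfloor\frac{n-1}{2}\Big\rfloor. \tag{1}$$

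Then $x_o$ is the only solution of $\{Ax=b,\ x\ge0\}$, and hence the only optimum of $(P_0+)$ and of (LP+). The same holds if the columns of $A$ are first multiplied by positive numbers, for instance to normalize them.

The result has its roots in Carathéodory's work on moments [2]. The proofs we know follow three routes.

The first route finds the support and then the weights. A product of squares vanishing on the support of $x_o$ shows that every nonnegative solution lives on that support. A second argument, by a Vandermonde determinant or by interpolation, identifies the weights. These are the two hypotheses of the Proposition in [1, Section 5], and both reappear in [3, Lemma 1.1]. A related determinacy criterion of di Dio and Schmüdgen [4] uses one nonnegative interpolating function for each atom.

The second route is geometric. Gale [5] used the product of squares to show that cyclic polytopes are neighborly, and Donoho and Tanner [6] linked neighborliness to nonnegative recovery. Uniqueness for all nonnegative $q$-sparse vectors is also equivalent to every nonzero kernel vector having more than $q$ negative entries; see [7, Theorem 2] and [8].

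The third route is the classical oscillation argument for Chebyshev systems [9]. One orders the nodes and builds a polynomial with a root at each sign change of a kernel vector. This shows that there are at least $n$ sign changes, and a count converts them into negative entries.

Here we keep the product of squares but take it over the negative entries of $x-x_o$. This removes the second half of the first route, and it needs neither the polytopes of the second nor the ordering and counting of the third. The closest precedent we know for this choice is the proof of [7, Proposition 1]. There a supporting functional, supplied by neighborliness, is applied to one sign class of a kernel vector to get a lower bound on the number of rows. The theorem, the statement of Lemma 1 below and the product of squares are all known. Our contribution is only the short direct argument. We have not seen it given as a proof of the theorem, although something this brief may be folklore.

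# 2. A SIGN CONDITION FOR UNIQUENESS

Both kinds of matrices are handled by one lemma.

**Lemma 1:** Let $t_1,\dots,t_m$ be distinct real numbers and let $h\in\mathbb R^m$ satisfy

$$\sum_{j=1}^m h_j\,t_j^k=0,\qquad k=0,1,\dots,n-1. \tag{2}$$

If $h$ has at most $\lfloor (n-1)/2\rfloor$ negative entries, then $h=0$.

*Proof:* Put $N=\{j: h_j<0\}$ and

$$P(t)=\prod_{i\in N}(t-t_i)^2,$$

with $P=1$ if $N$ is empty. The degree of $P$ is at most $n-1$, so (2) gives

$$0=\sum_{j}h_jP(t_j)=\sum_{j\notin N}h_jP(t_j).$$

In the last sum $h_j\ge0$ and $P(t_j)>0$, so each of these $h_j$ is zero. Thus $h\le0$. Since $\sum_jh_j=0$ by (2) with $k=0$, we get $h=0$. $\Box$

# 3. THE VANDERMONDE CASE

## 3.1. Uniqueness of the nonnegative solution

**Lemma 2:** Let $A$ have distinct columns $v(\alpha_1),\dots,v(\alpha_m)$ and let $x_o\ge0$ satisfy (1). If $x\ge0$ and $Ax=Ax_o$, then $x=x_o$.

*Proof:* The vector $h=x-x_o$ satisfies (2) with $t_j=\alpha_j$. Since $x\ge0$, it can be negative only on the support of $x_o$. By (1) and Lemma 1, $h=0$. $\Box$

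## 3.2. Comments

• The gain comes from the choice of roots. If $P$ vanishes on the whole support of $x_o$, the entries of $h$ left undetermined may have either sign. Their sum being zero then settles nothing, and the independence of the columns has to be proved. If $P$ vanishes only on $N$, the remaining entries all have the same sign, and their sum decides the matter.

• The only properties of the nodes used are that they are real and distinct. Their order, their spacing and their number $m$ play no role.

# 4. THE REAL FOURIER CASE

## 4.1. Uniqueness of the nonnegative solution

**Lemma 2':** Let $A$ have distinct columns $s(\omega_1),\dots,s(\omega_m)$ and let $x_o\ge0$ satisfy (1). If $x\ge0$ and $Ax=Ax_o$, then $x=x_o$.

*Proof:* Put $t_j=\cos\omega_j$. These numbers are distinct, because $\cos\omega=\cos\omega'$ implies $\omega'=\pm\omega$ modulo $2\pi$ and hence $s(\omega')=s(\omega)$. Expanding $(e^{i\omega}+e^{-i\omega})^k$ gives

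$$\cos^k\omega=2^{-k}\sum_{l=0}^k\binom kl\cos\big(|k-2l|\,\omega\big).$$

For $k\le n-1$, the row $[\,t_1^k\ \dots\ t_m^k\,]$ is therefore a linear combination of rows of $A$. So $h=x-x_o$ satisfies (2). As before, $h$ can be negative only on the support of $x_o$, and Lemma 1 gives $h=0$. $\Box$

## 4.2. Comments

• The substitution $t=\cos\omega$ is classical. It is used in [1, Section 4.2] to show that any $n$ distinct columns are independent. We need only the inclusion of row spaces shown above, and no separate trigonometric polynomial has to be built.

• The frequencies $0$ and $\pi$ are allowed.

# 5. REMARKS ON NORMALIZATION AND ON THE BOUND

*End of the proof of the Theorem:* Lemmas 2 and 2' give uniqueness for the unscaled matrices. Let $D$ be diagonal with positive diagonal entries, and suppose that $ADx=ADx_o$ with $x\ge0$. The vectors $Dx$ and $Dx_o$ are nonnegative and $\|Dx_o\|_0=\|x_o\|_0$. The same lemmas give $Dx=Dx_o$, so $x=x_o$. In all cases $x_o$ is the only feasible point of $(P_0+)$ and (LP+), so it is their only optimum. $\Box$

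Two known complements follow quickly. Neither is used above.

• Under the hypotheses of the Theorem, $x_o$ is also the unique sparsest solution among vectors of arbitrary signs. After rescaling we may take $A$ unscaled. If $Ax=Ax_o$ and $\|x\|_0\le\|x_o\|_0$, then $h=x-x_o$ satisfies (2) and has at most $2\|x_o\|_0$ nonzero entries. One of $h$ and $-h$ has at most $\|x_o\|_0$ negative entries, so $h=0$ by Lemma 1.

• When $m>n$, the right side of (1) cannot be increased [7, Proposition 1]. Take a nonzero kernel vector $h$ supported on at most $n+1$ columns. Changing its sign if necessary, assume that it has at most $\lfloor (n+1)/2\rfloor$ negative entries. Then $x_o=\max(-h,0)$ and $x=\max(h,0)$ are different nonnegative vectors with $Ax=Ax_o$, and $\|x_o\|_0\le\lfloor (n-1)/2\rfloor+1$.

# 6. CONCLUSIONS

For real Vandermonde and real Fourier matrices with distinct columns, uniqueness of a nonnegative solution satisfying (1) follows from two linear combinations of the equations. One is given by a squared polynomial and shows that $x\le x_o$. The other is the first row, which shows that $x$ and $x_o$ have the same sum. The statements about the sparsest solution, the linear program and normalized columns are immediate consequences.
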